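\documentclass[11pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bin}{Bin}

\title{Stably Unactivated Neurons Beyond Width $n_0+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a ReLU network with input dimension $n_0$, a first hidden layer of width $n_1$, and symmetric random weights and biases. Brownlowe et al.\ found the probability that a neuron of the second layer is stably unactivated when $n_1\le n_0+1$. Both of their formulas are cases of the expression $2^{-n_1-1}+\binom{n_1}{n_0+1}4^{-n_1}$, and we study how far it remains valid. We prove that it is a lower bound for every architecture, and a strict one when $n_1\ge n_0+2$. For a log-concave second layer and an arbitrary first layer, its second term is asymptotically exact if and only if $n_1-n_0=o(n_0)$. For a Gaussian first layer and an arbitrary second layer, the sharp range is $n_1-n_0=o(n_0/\sqrt{\log n_0})$. We also construct weights for which the probability has order $2^{-n_1}+3^{-n_0}$, and fixed distributions for which it oscillates as $n_1\to\infty$. The last example shows that the probability need not decrease with the width, and that the base $4$ in the conjecture of Brownlowe et al.\ cannot be lowered.
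\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{sec:intro}

A fully-connected ReLU network with architecture $(n_0,n_1,\ldots,n_L)$ alternates affine maps $\R^{n_{\ell-1}}\to\R^{n_\ell}$ with the coordinatewise activation $t\mapsto t_+=\max\{0,t\}$. A hidden neuron is \emph{stably unactivated} if its output vanishes at every input, and still does so after any sufficiently small change of the parameters. The weights attached to such a neuron have no local effect on the network function. In particular, one such neuron keeps the \emph{functional dimension} of the network below its upper bound \cite[Theorem 7.3]{GLMW}. It is therefore of interest to know how often a random initialization produces one.

Brownlowe, Cornwell, Montes, Quijano, Stulman and Zhang \cite{BCM} studied this question in the second hidden layer. Call a probability distribution on $\R$ \emph{admissible} if it is symmetric about $0$ and has no atoms. Throughout, all parameters are independent. The weights and biases of the first layer have an admissible distribution $\mu$, and those of the second layer have an admissible distribution $\nu$. Fix a neuron of the second hidden layer, and let $E$ be the event that it is stably unactivated. This event contains the event $E^-$ that the bias and all incoming weights of the neuron are negative. With $E^+=E\setminus E^-$, we have
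\[
\P(E)=2^{-n_1-1}+\P(E^+),
\]
and the geometry of the first layer enters only through $\P(E^+)$.

The two theorems of \cite{BCM} say that $\P(E^+)=0$ if $n_1\le n_0$, and that $\P(E^+)=4^{-n_1}$ if $n_1=n_0+1$. For larger widths, that paper gives experiments and a conjecture. Our first result is a lower bound for all architectures that contains both theorems.

\begin{theorem}\label{thm:lower}
For all $n_0,n_1\ge1$ and all admissible $\mu$ and $\nu$,
\[
\P(E)\ \ge\ \frac1{2^{n_1+1}}+\frac1{4^{n_1}}\sum_{j\ge1}j\binom{n_1}{n_0+j}.
\]
Equality holds if $n_1\le n_0+1$.
\end{theorem}

The term $j=1$ is the natural continuation of the formulas in \cite{BCM}. To measure its accuracy, for $n_1>n_0$ we set
\[
R=\frac{\P(E^+)}{\binom{n_1}{n_0+1}4^{-n_1}},
\qquad
\rho=\frac{n_1-n_0-1}{n_0+2}.
\]
Theorem \ref{thm:lower} gives $R\ge1+2\rho$. Thus $R=1$ only when $n_1=n_0+1$, and no choice of distributions gives $R\to1$ as $n_0\to\infty$ unless $n_1-n_0=o(n_0)$. Our main theorem shows that this whole range is attained by the usual initializations.

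\begin{theorem}\label{thm:main}
Let $n_1>n_0$.
\begin{itemize}
\item[(a)] Fix an admissible $\nu$ and an integer $k\ge1$. If $n_1=n_0+k$, then $R\to1$ as $n_0\to\infty$, uniformly over admissible $\mu$.
\item[(b)] Let $\nu$ have an even log-concave density, and let $\mu$ be any admissible distribution. If $\rho\le1/36$, then
\[
1+2\rho\ \le\ R\ \le\ 1+1296\rho .
\]
Consequently, as $n_0\to\infty$,
\[
\P(E)=\frac1{2^{n_1+1}}+\frac{1+o(1)}{4^{n_1}}\binom{n_1}{n_0+1}
\]
if and only if $n_1-n_0=o(n_0)$.
\end{itemize}
\end{theorem}

In part (b) both distributions may depend on the architecture. It covers the He-uniform and He-normal initializations \cite{He}, applied to weights and biases as in the experiments of \cite{BCM}. Some hypothesis on $\nu$ is needed there, as the next theorem shows.

\begin{theorem}\label{thm:gauss}
Let $n_1>n_0$, and let $\mu$ be a centered Gaussian distribution.
\begin{itemize}
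\item[(a)] If $\rho\sqrt{\log n_1}\le1/56$, then $R\le1+448\rho\sqrt{\log n_1}$ for every admissible $\nu$.
\item[(b)] If $\nu$ is uniform on $[-2,-1]\cup[1,2]$, then $R\ge1+c\rho\sqrt{\log(n_0+2)}$, where $c>0$ is an absolute constant.
\end{itemize}
Hence, as $n_0\to\infty$, we have $R\to1$ for every admissible $\nu$ if and only if $n_1-n_0=o(n_0/\sqrt{\log n_0})$.
\end{theorem}

We next ask how long the leading term $2^{-n_1-1}$ remains dominant. For $T>0$, let $\lambda_T$ be the symmetric distribution under which $\log|w|$ is uniform on $[T,2T]$.

\begin{theorem}\label{thm:leading}
Let $n_0,n_1\ge1$, and let $\mu$ be admissible.
\begin{itemize}
\item[(a)] For every admissible $\nu$, we have $\P(E^+)\le4^{n_1}13^{-n_0}$.
\item[(b)] If $\nu=\lambda_T$ and $T$ is large enough in terms of $\mu$, $n_0$ and $n_1$, then
\[
\tfrac1{30}\bigl(2^{-n_1}+3^{-n_0}\bigr)\ \le\ \P(E)\ \le\ 2\bigl(2^{-n_1}+3^{-n_0}\bigr).
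\]
\end{itemize}
\end{theorem}

Since $8^{1.23}<13$, the relation $\P(E)\sim2^{-n_1-1}$ holds uniformly over all admissible distributions when $n_1\le1.23\,n_0$ and $n_0\to\infty$. Since $\log_23<1.59$, it can fail by an exponential factor when $n_1\ge1.59\,n_0$.

Finally, let $n_0$ be fixed and $n_1\to\infty$. Conjecture 1.3 of \cite{BCM} predicts that $\P(E)\ge c\,4^{-n_0}$ for large $n_1$. Section 6.1 of that paper suggests that this bound might be tightened, and Section 6.2 argues that $\P(E)$ decreases with $n_1$. Neither is true for general symmetric distributions.

\begin{theorem}\label{thm:wide}
Let $\mu$ be the symmetric distribution with $\mu(\{|a|>t\})=1/\log t$ for $t\ge e$. There is an admissible $\nu$ with a density such that, for every $n_0\ge1$,
\[
\liminf_{n_1\to\infty}\P(E)\le\frac1{2\cdot4^{n_0}}
\qquad\text{and}\qquad
\limsup_{n_1\to\infty}\P(E)\ge\frac1{3\cdot3^{n_0}}.
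\]
For every $n_0\ge2$, therefore, $\P(E)$ is not monotone in $n_1$ and has no limit.
\end{theorem}

So, with $c$ independent of $n_0$, the conjectured bound cannot be replaced by $c\beta^{-n_0}$ for any $\beta<4$, and for $\beta=4$ one cannot take $c>1/2$. We do not prove the conjecture itself. We also leave open the gap between $1.23$ and $\log_23$, and whether Theorem \ref{thm:gauss}(a) has an analogue for every $\mu$.

Other work on dead neurons at initialization, such as \cite{Lu} and \cite{RR}, concerns the death of whole layers as the depth grows. We know of no published asymptotics for $\P(E^+)$ when $n_1\ge n_0+2$. Our proofs borrow from \cite{BCM} the idea of averaging over the coorientations of the first layer. We count the favorable signs in a dual polytope of dimension $n_1-n_0$. The duality is an affine version of the zonotope containment criterion of Froese, Grillo and Skutella \cite{FGS}. To bound the number of vertices of the dual polytope, we adapt two classical computations: the one for the zero cell of a Poisson hyperplane process \cite[Theorem 10.4.9]{SW}, and the one for Gaussian random polygons \cite{RS}.

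Section \ref{sec:prelim} sets up the dual polytope, and Section \ref{sec:lemmas} reduces the problem to counting its faces. Theorems \ref{thm:lower}--\ref{thm:gauss} are proved in Section \ref{sec:proofs}, assuming a key lemma on vertex numbers that is proved in Section \ref{sec:key}. Section \ref{sec:wider} contains the proofs of Theorems \ref{thm:leading} and \ref{thm:wide}.

\section{Notation and Background}\label{sec:prelim}

From now on we write $d=n_0$, $n=n_1$ and $[n]=\{1,\ldots,n\}$. For $S\subset[n]$, let $\R^S\subset\R^n$ be the subspace of vectors supported in $S$. For $\eta\in\{\pm1\}^n$, let $O_\eta$ be the closed orthant $\{y\in\R^n\mid\eta_iy_i\ge0\text{ for all }i\}$.

\subsection{The neuron and its configurations}
Let $\ell_i(x)=a_i\cdot x+c_i$, for $i\in[n]$, be the pre-activations of the first layer. The chosen neuron has pre-activation
\[
f(x)=b+\sum_{i=1}^nw_i\,(\ell_i(x))_+,\qquad x\in\R^d.
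\]
The event $E$ is the interior of the set of parameters for which $f\le0$ on $\R^d$. That set is semialgebraic, so its boundary lies in the zero set of a nonzero polynomial. A nonzero polynomial in independent atomless variables is almost surely nonzero. Hence
\[
\P(E)=\P(f\le0\text{ on }\R^d).
\]
Put $r_0=|b|$ and $r_i=|w_i|$. These numbers are almost surely positive.

\begin{defn}
A \textbf{configuration} is a triple $(\eta,I,s)$ with $\eta\in\{\pm1\}^n$, $I\subset[n]$ and $s\in\{\pm1\}$. It is \textbf{dead} if the function
\[
f_{\eta,I,s}(x)=sr_0+\sum_{i\in I}r_i\,(-\eta_i\ell_i(x))_+-\sum_{i\notin I}r_i\,(\eta_i\ell_i(x))_+
\]
is nonpositive on $\R^d$. We write $X$ for the number of dead configurations with $(I,s)\ne(\emptyset,-1)$.
\end{defn}

The $2^{2n+1}$ configurations list all ways of changing the signs of the $\ell_i$, the $w_i$ and $b$. By symmetry, a uniformly random configuration, chosen independently of the parameters, gives a function with the distribution of $f$. The $2^n$ configurations $(\eta,\emptyset,-1)$ are always dead and account for $E^-$. Therefore
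\begin{equation}\label{eq:average}
\P(E^+)=2^{-2n-1}\,\E X .
\end{equation}

\subsection{Polytopes of dependencies}

\begin{defn}
The \textbf{dependency space} and the \textbf{dependency polytope} are
\[
\Lambda=\Bigl\{y\in\R^n\ \Big|\ \sum_iy_ia_i=0\Bigr\},
\qquad
K=\{y\in\Lambda\mid|y_i|\le r_i\text{ for all }i\in[n]\}.
\]
Put $\gamma(y)=\sum_iy_ic_i$. An index $i\in[n]$ is \textbf{tight} at $y$ if $|y_i|=r_i$. For $S\subset[n]$, put $\Lambda_S=\Lambda\cap\R^S$ and $K_S=K\cap\R^S$.
\end{defn}

Almost surely the following two properties hold, and we assume them without further comment.
\begin{itemize}
\item[(G1)] If $|S|\le d$, then $\Lambda_S=\{0\}$. If $|S|=d+j$ with $j\ge1$, then $K_S$ is a $j$-dimensional polytope, symmetric about the origin.
\item[(G2)] If $|S|=d+j$ with $j\ge1$, then no point of $K_S$ satisfies more than $j$ of the equations $|y_i|=r_i$ $(i\in S)$ and $|\gamma(y)|=r_0$.
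\end{itemize}
Property (G1) holds because the $a_i$ are in \emph{general position}, meaning that any $d$ or fewer of them are linearly independent. For (G2), any $j+1$ of the functionals $y_i,\gamma$ satisfy a nontrivial linear relation on $\Lambda_S$, with coefficients that depend only on the first layer. A point violating (G2) would give the same relation among the corresponding numbers $\pm r_i$, and this has probability zero.

For $|S|=d+j$ with $j\ge1$, let $v(S)$ be the number of vertices of $K_S$. Let $m(S)$ be the number of indices that are tight at some point of $K_S$. At least $j$ indices are tight at a vertex, and each index supports at most two edges of a polygon. Thus
\begin{equation}\label{eq:m}
m(S)\ge j,\qquad\text{and}\qquad m(S)\ge v(S)/2\ \text{ if }j=2 .
\end{equation}
By exchangeability, the expectation
\[
V_j=\E\,v(S),\qquad|S|=d+j,
\]
does not depend on the choice of $S$.

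\subsection{Three classical theorems}
We use the following results.

\emph{The upper bound theorem} \cite{McM}. A $j$-dimensional polytope with at most $M$ facets has at most $C_jM^{\lfloor j/2\rfloor}$ vertices, where $C_j$ depends only on $j$.

\emph{The Blaschke--Santal\'o inequality} (see \cite{Sch}). If $Z\subset\R^j$ is an origin-symmetric convex body with polar $Z^\circ$, then $\vol(Z)\vol(Z^\circ)\le\kappa_j^2$. Here $\kappa_j=\pi^{j/2}/\Gamma(j/2+1)$ is the volume of the unit ball.

\emph{Wendel's theorem} \cite{Wen}. Suppose that $m+1$ independent symmetric random vectors in $\R^{d+1}$ are almost surely in general position. Then they lie in a common closed half-space through the origin with probability $2^{-m}\sum_{l=0}^d\binom ml$.

\section{Supporting lemmas on orthants and polytopes}\label{sec:lemmas}

The first lemma is a form of Zaslavsky's count of regions \cite{Zas}, also familiar from the theory of lopsided sets \cite{Law}. We include the short proof.

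\begin{lem}\label{lem:orthants}
For every convex set $C\subset\R^n$,
\[
\#\{\eta\mid C\cap O_\eta\ne\emptyset\}=\#\{S\subset[n]\mid C\cap\R^S\ne\emptyset\}.
\]
\end{lem}

\begin{proof}
Let $C'$ be convex and $i\in[n]$. The number of nonempty sets among $C'\cap\{y_i\ge0\}$ and $C'\cap\{y_i\le0\}$ equals the number among $C'$ and $C'\cap\{y_i=0\}$. So we may replace the two conditions ``$y_i\ge0$'' and ``$y_i\le0$'' by the two conditions ``$y_i$ is free'' and ``$y_i=0$'' without changing the count. Do this for $i=1,\ldots,n$ in turn.
\end{proof}

\begin{lem}\label{lem:duality}
Put $J_i=\eta_i[0,r_i]$. The configuration $(\eta,I,s)$ is dead if and only if, for every $z\in\prod_{i\in I}J_i$, there is a point $y\in K\cap O_\eta$ such that $y_i=z_i$ for $i\in I$ and $\gamma(y)\ge sr_0$.
\end{lem}

When $I=\emptyset$, the condition asks for one point $y\in K\cap O_\eta$ with $\gamma(y)\ge sr_0$.

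\begin{proof}
For $t\in\R$ we have $r_i(-\eta_it)_+=\max_{y_i\in J_i}(-y_it)$ and $-r_i(\eta_it)_+=\min_{y_i\in J_i}(-y_it)$. Let $J(z)$ be the set of $y\in\prod_{i=1}^nJ_i$ that agree with $z$ on $I$. Then
\[
\sup_xf_{\eta,I,s}(x)=sr_0+\sup_z\ \sup_x\ \min_{y\in J(z)}\Bigl(-\sum_iy_i\ell_i(x)\Bigr).
\]
The set $J(z)$ is a compact box, so linear programming duality lets us exchange the last two operations. The supremum over $x$ of $-\sum_iy_i\ell_i(x)$ is $-\gamma(y)$ if $y\in\Lambda$, and is $+\infty$ otherwise. Since $\Lambda\cap\prod_iJ_i=K\cap O_\eta$, the lemma follows.
\end{proof}

Together, these lemmas express $X$ through the polytopes $K_S$. The segments among them are counted exactly.

\begin{lem}\label{lem:count}
Almost surely,
\[
\sum_{j\ge2}\ \sum_{|S|=d+j}\bigl(j+m(S)\bigr)
\ \le\ X-2\binom n{d+1}\ \le\
\sum_{j\ge2}\ \sum_{|S|=d+j}2^{j+2}\,v(S).
\]
\end{lem}

\begin{proof}
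For $I\subset[n]$ and $\tau\in\{\pm1\}^I$, put
\[
F_{I,\tau}=\{y\in K\mid y_i=\tau_ir_i\text{ for }i\in I\}.
\]
This is a face of $K$, possibly empty. It can meet $O_\eta$ only if $\eta$ agrees with $\tau$ on $I$. Write $X=X'+X''$, where $X'$ counts the dead configurations of the forms $(\eta,\emptyset,1)$ and $(\eta,\{i\},-1)$. These are the ones in which exactly one parameter of the neuron is positive.

\smallskip
\emph{Step 1: counting $X'$.}
By Lemma \ref{lem:duality}, $(\eta,\emptyset,1)$ is dead exactly when $O_\eta$ meets $K\cap\{\gamma\ge r_0\}$. Similarly, $(\eta,\{i\},-1)$ is dead exactly when $O_\eta$ meets $F_{\{i\},\eta_i}\cap\{\gamma\ge-r_0\}$. Indeed, a point of this intersection can be scaled toward the origin to serve for any $z\in J_i$. Lemma \ref{lem:orthants} now gives $X'=\sum_S\chi(S)$, where
\[
\chi(S)=\mathbf 1\bigl[K_S\cap\{\gamma\ge r_0\}\ne\emptyset\bigr]
+\#\bigl\{(i,\tau)\ \big|\ K_S\cap\{y_i=\tau r_i,\ \gamma\ge-r_0\}\ne\emptyset\bigr\}.
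\]
If $|S|\le d$, then $\chi(S)=0$ by (G1).

If $|S|=d+1$, then $K_S$ is a segment $[-y,y]$. By (G2), exactly one index is tight at $y$, and $|\gamma(y)|\ne r_0$. The two terms of $\chi(S)$ are $0$ and $2$ if $|\gamma(y)|<r_0$, and they are $1$ and $1$ otherwise. In both cases $\chi(S)=2$.

Now let $|S|=d+j$ with $j\ge2$. We claim that $\chi(S)\ge j+m(S)$. If the first term of $\chi(S)$ vanishes, then $|\gamma|<r_0$ on $K_S$ by symmetry. So $\chi(S)=2m(S)$, and the claim follows from \eqref{eq:m}. Suppose instead that the first term is $1$. An index that is tight at $y$ is also tight at $-y$, and $\gamma\ge0$ at one of these two points. Hence each of the $m(S)$ indices contributes at least once to the second term. Moreover, at least $j-1$ indices are tight at a vertex of $K_S\cap\{|\gamma|\le r_0\}$, and each of those contributes twice. Thus $\chi(S)\ge1+m(S)+(j-1)$, as claimed. Since $X\ge X'$, the lower bound follows.

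\smallskip
\emph{Step 2: bounding $X''$.}
Let $Y$ be the number of pairs $(\eta,I)$ such that $|I|\ge2$ and all indices of $I$ are tight at a common point of $K\cap O_\eta$. By Lemma \ref{lem:duality}, at most $2Y$ dead configurations have $|I|\ge2$.

The other configurations counted by $X''$ have the form $(\eta,\{i\},1)$. For such a configuration, Lemma \ref{lem:duality} gives points $y^0,y^1\in K\cap O_\eta\cap\{\gamma\ge r_0\}$ with $y^0_i=0$ and $|y^1_i|=r_i$. The segment between them avoids the origin. The continuous function
\[
y\longmapsto\frac{|y_i|}{r_i}-\max_{l\ne i}\frac{|y_l|}{r_l}
\]
is negative at $y^0$ and nonnegative at $y^1$, so it vanishes at some point of the segment. A positive multiple of that point lies in $K\cap O_\eta$ and has two tight indices $i$ and $l$. So $(\eta,\{i,l\})$ is counted by $Y$. Each pair arises in this way from at most two configurations, and we conclude that $X''\le4Y$.

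\smallskip
\emph{Step 3: counting faces.}
Apply Lemma \ref{lem:orthants} to each $F_{I,\tau}$. It gives $Y=\sum_S\phi(S)$, where $\phi(S)$ is the number of pairs $(I,\tau)$ with $|I|\ge2$ and $F_{I,\tau}\cap K_S\ne\emptyset$. By (G1) and (G2), $\phi(S)=0$ when $|S|\le d+1$.

Let $|S|=d+j$ with $j\ge2$. Each nonempty set $F_{I,\tau}\cap K_S$ is a face of $K_S$, so it contains a vertex. At most $j$ indices are tight at that vertex. Hence there are at most $2^jv(S)$ such pairs $(I,\tau)$, including those with $|I|\le1$. The pairs with $|I|\le1$ number at least $\chi(S)$, so $\chi(S)+4\phi(S)\le2^{j+2}v(S)$. Summing over $S$ proves the upper bound.
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Lemma \ref{lem:count} and \eqref{eq:m} give $X\ge\sum_{j\ge1}2j\binom n{d+j}$. If $n\le d+1$, then both sums in Lemma \ref{lem:count} are empty, so equality holds. Now apply \eqref{eq:average}.
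\end{proof}

For the rest of this section let $n>d$. By \eqref{eq:average}, $R=\E X/\bigl(2\binom n{d+1}\bigr)$. For $2\le j\le n-d$,
\[
\binom n{d+j}\Big/\binom n{d+1}=\prod_{i=1}^{j-1}\frac{n-d-i}{d+1+i}\le\rho^{\,j-1},
\]
with equality when $j=2$. When $n\ge d+2$, taking expectations in Lemma \ref{lem:count} and using \eqref{eq:m} therefore gives
\begin{equation}\label{eq:R}
1+\rho\Bigl(1+\frac{V_2}4\Bigr)\ \le\ R\ \le\ 1+\sum_{j=2}^{n-d}2^{j+1}\rho^{\,j-1}V_j .
\end{equation}
It remains to estimate the vertex numbers. We state the estimates here and prove them in Section \ref{sec:key}.

\begin{lem}\label{lem:key}
Let $2\le j\le n-d$.
\begin{itemize}
\item[(a)] For a fixed admissible $\nu$, we have $V_2=o(d)$ as $d\to\infty$, uniformly in $\mu$.
\item[(b)] If $\nu$ has an even log-concave density, then $V_j\le(e\pi)^j$ for every admissible $\mu$.
\item[(c)] If $\mu$ is Gaussian, then $V_j\le2\bigl(14\sqrt{\log n}\bigr)^{j-1}$ for every admissible $\nu$. If in addition $\nu$ is supported in $[-2,-1]\cup[1,2]$, then $V_2\ge c\sqrt{\log(d+2)}$ for an absolute constant $c>0$.
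\end{itemize}
\end{lem}

When $n=d+1$ we have $R=1$ and $\rho=0$. So in the next two proofs we may assume that $n\ge d+2$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The inequality $R\ge1+2\rho$ holds for all architectures, by Theorem \ref{thm:lower}.

In part (a), $\rho=O(1/d)$, and the sum in \eqref{eq:R} has $k-1$ terms. The term $j=2$ tends to zero by Lemma \ref{lem:key}(a). For $j\ge3$, the polytope $K_S$ has at most $2(d+j)$ facets, so the upper bound theorem gives $V_j=O(d^{\lfloor j/2\rfloor})$. As $\lfloor j/2\rfloor<j-1$, these terms also tend to zero.

In part (b), we use Lemma \ref{lem:key}(b) and $e\pi<9$. For $\rho\le1/36$,
\[
R\le1+2\sum_{j\ge2}18^j\rho^{\,j-1}=1+\frac{648\rho}{1-18\rho}\le1+1296\rho .
\]
The two bounds show that $R\to1$ exactly when $\rho\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gauss}}]
Put $t=\rho\sqrt{\log n}$. If $t\le1/56$, then \eqref{eq:R} and Lemma \ref{lem:key}(c) give
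\[
R\le1+8\sum_{i\ge1}(28t)^i\le1+448t .
\]
Part (b) follows from the lower bounds in \eqref{eq:R} and Lemma \ref{lem:key}(c).
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:count} shows that $X'\ge2\binom n{d+1}$. Hence, conditionally on $E^+$, exactly one of $w_1,\ldots,w_n,b$ is positive with probability at least $1/R$. This describes the typical neuron in $E^+$ whenever $R\to1$.
\end{remark}

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

Fix $S$ with $|S|=d+j$. A choice of basis identifies $\Lambda_S$ with $\R^j$. The coordinates then take the form $y_i=g_i\cdot u$, for vectors $g_i$ that span $\R^j$ and depend only on the first layer. In these coordinates
\begin{equation}\label{eq:slabs}
K_S=\{u\in\R^j\mid|g_i\cdot u|\le r_i\text{ for }i\in S\}.
\end{equation}
So $K_S$ is an intersection of slabs whose widths are independent of each other and of the $g_i$. In the first two cases we condition on the $g_i$, which is why $\mu$ plays no role there. For $B\subset S$, we write $g_B$ for the matrix with rows $g_i$, $i\in B$.

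\subsection{Case 1: a fixed second-layer distribution}
Let $j=2$ and $\eps>0$, and put
\[
\omega(\eps)=\sup_{t>0}\P\bigl(t\le r_1\le(1+\eps)t\bigr).
\]
The distribution function of $\log r_1$ is continuous, and hence uniformly continuous. So $\omega(\eps)\to0$ as $\eps\to0$.

Let $K^{(i)}$ be the set obtained by dropping the $i$th constraint from \eqref{eq:slabs}, and let $h_i=\sup_{u\in K^{(i)}}g_i\cdot u$. Then $h_i$ is independent of $r_i$. If $i$ is tight somewhere on $K_S$, then $r_i\le h_i$. Call $i$ \emph{deep} if $(1+\eps)r_i<h_i$. The probability that $i$ is tight somewhere but not deep is at most $\omega(\eps)$.

For each deep $i$, choose $u_i\in K^{(i)}$ with $g_i\cdot u_i=(1+\eps)r_i$. Consider the norm $\|u\|=\max_l|g_l\cdot u|/r_l$, whose unit ball is $K_S$. We have $\|u_i\|=1+\eps$, and $\|u_i-u_l\|\ge\eps$ for distinct deep indices $i$ and $l$. The open balls of radius $\eps/2$ about the $u_i$ are therefore disjoint, and they lie in the ball of radius $1+3\eps/2$ about the origin. Comparing areas, there are at most $(3+2/\eps)^2$ deep indices. By \eqref{eq:m},
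\[
V_2\le2\,\E\,m(S)\le2(3+2/\eps)^2+2(d+2)\,\omega(\eps).
\]
Dividing by $d$, and letting first $d\to\infty$ and then $\eps\to0$, proves part (a).

\subsection{Case 2: a log-concave second layer}
Let $q$ be the density of $r_1$ on $[0,\infty)$, and let $G(t)=\P(r_1\ge t)$. The function $q$ is nonincreasing and log-concave. A common rescaling of the $r_i$ does not change $v(S)$, so we may assume that $q(0)=1$. We claim that
\begin{equation}\label{eq:exp}
G(t)\le e^{-t}\qquad\text{and}\qquad q(t)\le e^{1-t}.
\end{equation}
The tail function of a log-concave density is log-concave. As $G(0)=1$ and $G'(0+)=-1$, the first inequality follows. For the second, suppose that $q(t)=e^{-h}$ with $0\le h<\infty$. Log-concavity gives
\[
1\ge\int_0^tq\ge t\int_0^1e^{-hx}\,dx\ge\frac t{1+h},
\]
so $h\ge t-1$.

Every vertex of $K_S$ solves a system $g_i\cdot u=\tau_ir_i$, $i\in B$, where $|B|=j$, $\det g_B\ne0$ and $\tau\in\{\pm1\}^B$. It also satisfies the constraints outside $B$. Sum over $\tau$, and change variables from $(\tau_ir_i)_{i\in B}$ to $u$. Conditionally on the $g_i$, we obtain
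\begin{align*}
\E\,v(S)&\le\sum_{|B|=j}|\det g_B|\int_{\R^j}\prod_{i\in B}q(|g_i\cdot u|)\prod_{i\in S\setminus B}G(|g_i\cdot u|)\,du\\
&\le e^j\sum_{|B|=j}|\det g_B|\int_{\R^j}\exp\Bigl(-\sum_{i\in S}|g_i\cdot u|\Bigr)du,
\end{align*}
where the second line uses \eqref{eq:exp}.

Let $Z=\sum_{i\in S}[-g_i,g_i]$. This zonotope has volume $2^j\sum_B|\det g_B|$ and support function $\sum_i|g_i\cdot u|$. The last integral is therefore $j!\vol(Z^\circ)$. By the Blaschke--Santal\'o inequality,
\[
\E\,v(S)\le(e/2)^j\,j!\,\vol(Z)\vol(Z^\circ)\le(e/2)^j\,j!\,\kappa_j^2 .
\]
The duplication formula for the gamma function gives
\[
j!\,\kappa_j^2=(2\pi)^j\,\frac{\Gamma((j+1)/2)}{\sqrt\pi\,\Gamma(j/2+1)}\le(2\pi)^j,
\]
and part (b) follows.

\subsection{Case 3: a Gaussian first layer}
Here we condition on the $r_i$ instead. By rotation invariance, $\Lambda_S$ is a uniformly distributed $j$-dimensional subspace of $\R^S$. We may therefore take the $g_i$ in \eqref{eq:slabs} to be independent standard Gaussian vectors in $\R^j$.

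Let $\xi$ and $\xi_i$ $(i\in S)$ be independent standard normal variables. Write $\psi(t)=\sqrt{2/\pi}\,e^{-t^2/2}$ and $\Psi(t)$ for the density and the distribution function of $|\xi|$. Put $H=\psi/(1-\Psi)$. The standard bounds on Mills' ratio give
\begin{equation}\label{eq:mills}
t\le H(t)\le1+t\qquad(t\ge0).
\end{equation}

Fix $B\subset S$ with $|B|=j$ and $\tau\in\{\pm1\}^B$. Put $r_B=(r_i)_{i\in B}$, and let $u$ solve $g_i\cdot u=\tau_ir_i$ for $i\in B$. By rotation invariance, $|u|$ is distributed as $\|r_B\|_2$ times the length of the first column of $g_B^{-1}$. That length is the reciprocal of the distance from the first row of $g_B$ to the span of the other rows. Hence $1/|u|$ is distributed as $|\xi|/\|r_B\|_2$, and its density at $t$ is
\[
\|r_B\|_2\,\psi(\|r_B\|_2\,t)=\|r_B\|_2\,(\pi/2)^{(j-1)/2}\prod_{i\in B}\psi(r_it).
\]
Given $g_B$, the point $u$ lies in $K_S$ with probability $\prod_{i\in S\setminus B}\Psi(r_i/|u|)$. By (G2), each vertex comes from exactly one pair $(B,\tau)$. Therefore
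\begin{equation}\label{eq:gauss}
\E\,v(S)=2(2\pi)^{(j-1)/2}\sum_{|B|=j}\|r_B\|_2\int_0^\infty\prod_{i\in B}\psi(r_it)\prod_{i\in S\setminus B}\Psi(r_it)\,dt .
\end{equation}

We compare this sum with an expectation over order statistics. Let $\Theta$ be the $j$th largest of the numbers $|\xi_i|/r_i$, and let $A$ be the set of the $j-1$ indices with larger values. Put
\[
Q=\E\prod_{i\in A}H(r_i\Theta).
\]
Split this expectation according to the index $l$ at which $\Theta$ is attained and the set $B=A\cup\{l\}$. Since $(1-\Psi)H=\psi$, we find that
\[
Q=\sum_{|B|=j}\ \sum_{l\in B}r_l\int_0^\infty\prod_{i\in B}\psi(r_it)\prod_{i\in S\setminus B}\Psi(r_it)\,dt .
\]
As $j^{-1/2}\|r_B\|_1\le\|r_B\|_2\le\|r_B\|_1$, equation \eqref{eq:gauss} yields
\begin{equation}\label{eq:Q}
j^{-1/2}\,Q\ \le\ \frac{\E\,v(S)}{2(2\pi)^{(j-1)/2}}\ \le\ Q .
\end{equation}

For $i\in A$ we have $r_i\Theta\le|\xi_i|$, so $H(r_i\Theta)\le1+|\xi_i|$ by \eqref{eq:mills}. Put $p=\log n$, which is at least $1$ because $n\ge3$. Using $(\E|\xi|^p)^{1/p}\le\sqrt p$, we get
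\[
Q\le\Bigl(\sum_{\substack{J\subset S\\|J|=j-1}}\E\prod_{i\in J}(1+|\xi_i|)^p\Bigr)^{1/p}
\le\bigl(n^{1/p}(1+\sqrt p)\bigr)^{j-1}
\le\bigl(2e\sqrt{\log n}\bigr)^{j-1}.
\]
Since $2e\sqrt{2\pi}<14$, this proves the upper bound in part (c).

Finally, suppose that $j=2$ and that all $r_i$ lie in $[1,2]$. Then $Q\ge\E\,\Theta$ by \eqref{eq:mills}. Also, $2\Theta$ is at least the second largest of the $d+2$ numbers $|\xi_i|$, whose mean is at least an absolute constant times $\sqrt{\log(d+2)}$. The lower bound in \eqref{eq:Q} now completes the proof of Lemma \ref{lem:key}. \qed

\section{Wider architectures}\label{sec:wider}

\subsection{The leading term}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:leading}(a)}]
Fix $I$ with $|I|=m\ge1$, and choose $i\in I$. If $(\eta,I,s)$ is dead, then by Lemma \ref{lem:duality} the orthant $O_\eta$ meets one of the two convex sets
\[
C_\pm=\{y\in\Lambda\mid y_i=\pm r_i,\ y_l=0\text{ for }l\in I\setminus\{i\}\}.
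\]
By (G1), if $\R^S$ meets $C_\pm$, then $S$ contains $i$ and at least $d$ indices outside $I$. There are $2^{m-1}\sum_{l\ge d}\binom{n-m}l$ such sets $S$. By Lemma \ref{lem:orthants}, this $I$ contributes at most $2^{m+1}\sum_{l\ge d}\binom{n-m}l$ configurations to $X$. The same bound holds for $I=\emptyset$, by Lemma \ref{lem:orthants} applied to $K\cap\{\gamma\ge r_0\}$. Summing over $I$,
\[
X\le2\sum_{l\ge d}\binom nl3^{n-l}\le2\sum_{l=0}^n\binom nl3^{n-l}13^{l-d}=2\cdot16^n\,13^{-d}.
\]
The result follows from \eqref{eq:average}.
\end{proof}

In our examples, the largest second-layer weights have very different sizes. A few negative weights can then make the neuron dead, whatever the signs of the others.

\begin{lem}\label{lem:spread}
Let $\mu$ and $\nu_0$ be admissible, let $0<\eps\le1$, and take $\nu=(1-\eps)\nu_0+\eps\lambda_T$. For fixed $d$ and $n$,
\[
\liminf_{T\to\infty}\P(E)\ \ge\ \sum_{m=d+1}^n\binom{m-1}d4^{-m}\Bigl(1-\frac m{n+1}\Bigr)\,\P\bigl(\Bin(n+1,\eps)\ge m\bigr).
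\]
\end{lem}

\begin{proof}
We realize all values of $T$ on one probability space. Mark each of $w_1,\ldots,w_n,b$ independently with probability $\eps$. Give a marked parameter the absolute value $e^{TU}$, with its own variable $U$ uniform on $[1,2]$. Give an unmarked parameter the absolute value of a sample from $\nu_0$. Choose all signs independently. For large $T$, the ranking of the parameters by decreasing absolute value does not depend on $T$, and the marked ones come first. This ranking is uniformly distributed. It is independent of the number of marks, of the signs and of the first layer.

Relabel the first layer so that $w_1,w_2,\ldots$ appear in this order. The vectors $(a_i,c_i)$ are still i.i.d. Let $N$ be the least $m\le n$ such that
\[
\sum_{i\le m}(a_i\cdot x+c_it)_+>0\quad\text{for all }(x,t)\ne0\text{ with }t\ge0,
\]
and let $N=\infty$ if there is none. Then $N>m$ exactly when $(a_1,c_1),\ldots,(a_m,c_m)$ and $(0,-1)$ lie in a closed half-space through the origin. By symmetry, giving $(0,-1)$ a random sign does not change the probability of this event. Wendel's theorem gives $\P(N>m)=\P(\Bin(m,1/2)\le d)$, and hence
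\[
\P(N=m)=\binom{m-1}d2^{-m}\qquad(1\le m\le n).
\]

Let $G_m$ be the event that $N=m$ and that the first $m$ parameters in the ranking are marked, negative and different from $b$. These events are disjoint, and $\P(G_m)$ is the $m$th term of the stated sum. On $G_m$, compactness gives constants $\delta,C>0$, depending only on the first layer, such that for all large $T$ and all $x$,
\[
f(x)\le\Bigl(-\delta\,r_m+C\max\{r_0,r_{m+1},\ldots,r_n\}\Bigr)(1+|x|).
\]
The ratio of $r_m$ to this maximum tends to infinity with $T$. So $f<0$ for all large $T$, and Fatou's lemma finishes the proof.
\end{proof}

We will combine this lemma with the negative binomial identities
\begin{equation}\label{eq:negbin}
\sum_{m>d}\binom{m-1}d4^{-m}=3^{-d-1},
\qquad
\sum_{m>d}m\binom{m-1}d4^{-m}=\frac{4(d+1)}3\,3^{-d-1}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:leading}(b)}]
Put $P=\liminf_{T\to\infty}\P(E)$. Apply Lemma \ref{lem:spread} with $\eps=1$, so that the binomial probabilities equal $1$. The factor $1-m/(n+1)$ is nonpositive for $m>n$, so \eqref{eq:negbin} gives
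\[
P\ge3^{-d-1}\Bigl(1-\frac{4(d+1)}{3(n+1)}\Bigr).
\]
If $n+1\ge\frac32(d+1)$, this is at least $3^{-d}/27$. Otherwise $P\ge2^{-n-1}\ge8^{-(d+1)/2}\ge3^{-d-1}$. In both cases $27P\ge3^{-d}$ and $2P\ge2^{-n}$. Hence $29P\ge2^{-n}+3^{-d}$, which gives the lower bound.

For the upper bound, consider an ordered list of vectors $a_1,\ldots,a_n\in\R^d$, each carrying a label $+$ or $-$. Call the list \emph{negative on} a set $D\subset\R^d$ if, for each $x\in D$, the first $a_i$ with $a_i\cdot x>0$, if there is one, has label $-$. Use the coupling and the ordering from Lemma \ref{lem:spread}, and label $a_i$ by the sign of $w_i$. If this condition fails at a point $x$, then for all large $T$,
\[
\lim_{t\to\infty}f(tx)/t=\sum_iw_i(a_i\cdot x)_+>0 .
\]
Given a fixed list in general position, attach independent uniform signs and labels to its vectors. Let $u(d,n)$ be the supremum, over all such lists, of the probability that the result is negative on $\R^d$. We have shown that $\limsup_{T\to\infty}\P(E)\le u(d,n)$.

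Let $d,n\ge1$, and let $D^+$ and $D^-$ be the closed half-spaces bounded by $D^0=a_1^\perp$. The list is negative on $\R^d$ exactly when $a_1$ has label $-$ and the rest of the list is negative on $\{a_1\cdot x\le0\}$. According to the sign of $a_1$, this half-space is $D^+$ or $D^-$. Write $[D]$ for the indicator that the rest of the list is negative on $D$. Then
\[
[D^+]+[D^-]\le[\R^d]+[D^0].
\]
The projections of $a_2,\ldots,a_n$ to $D^0$ are in general position there. Taking expectations gives
\[
u(d,n)\le\tfrac14\bigl(u(d,n-1)+u(d-1,n-1)\bigr),\qquad u(0,n)=u(d,0)=1 .
\]
The function $2^{-n}+3^{-d}$ satisfies this recursion with equality, and it is at least $1$ when $d=0$ or $n=0$. By induction $u(d,n)\le2^{-n}+3^{-d}$, which gives the upper bound.
\end{proof}

\subsection{Oscillation at large widths}
Heavy tails in the first layer have the opposite effect to heavy tails in the second. They put $2d+1$ necessary conditions for $E$ under the control of different weights.

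\begin{lem}\label{lem:heavy}
Let $\mu$ be as in Theorem \ref{thm:wide}, and let $\nu$ have a bounded even density and a finite first moment. For every $d\ge1$,
\[
\limsup_{n\to\infty}\P(E)\le2^{-2d-1}.
\]
\end{lem}

\begin{proof}
Call a vector $z\in\R^n$ \emph{peaked} if its largest entry exceeds both $n^5$ and $n^5$ times each other entry. Suppose that the entries are independent with distribution $\mu$, so that $\P(z_i>e^t)=1/(2t)$ for $t\ge1$. The probability that no entry exceeds $\exp(n^{3/4})$ is at most $\exp(-n^{1/4}/2)$. For large $n$, the probability that there are $i\ne l$ with $z_i>\exp(n^{3/4})$ and $n^{-5}z_i\le z_l\le z_i$ is at most
\[
n^2\cdot\frac1{2n^{3/4}}\cdot\frac{5\log n}{2(n^{3/4}-5\log n)^2}=o(1).
\]
So $z$ is peaked with probability $1-o(1)$.

Apply this to $2d+1$ vectors: the $d$ columns $(a_{ik})_{i\in[n]}$ of the first weight matrix, their negatives, and $(c_i)_{i\in[n]}$. With probability $1-o(1)$, they are all peaked and their largest entries lie in distinct positions. For the latter claim, note that positions coming from different columns are independent and uniform, while a column and its negative give different positions. By the assumptions on $\nu$, with probability $1-o(1)$ we also have $n^{-2}\le r_i\le n^2$ for $0\le i\le n$.

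If $f\le0$ on $\R^d$, then the $2d+1$ numbers
\[
f(0)=b+\sum_iw_i(c_i)_+,
\qquad
\lim_{t\to\infty}\frac{f(\pm te_k)}t=\sum_iw_i(\pm a_{ik})_+\quad(1\le k\le d)
\]
are nonpositive. On the events above, in each sum the term at the position of the peak exceeds the other terms together in absolute value. So the weights at $2d+1$ distinct positions must be negative. These positions depend only on the first layer, and therefore $\P(E)\le2^{-2d-1}+o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:wide}}]
Let $\mathcal D$ be the space of even probability densities on $\R$, which is complete in the $L^1$ metric. For $\nu\in\mathcal D$, write $p_{d,n}(\nu)$ for $\P(E)$. Since
\[
|p_{d,n}(\nu)-p_{d,n}(\nu')|\le(n+1)\|\nu-\nu'\|_1,
\]
the following sets are open for all integers $d,k\ge1$:
\begin{align*}
\mathcal A_{d,k}&=\{\nu\mid p_{d,n}(\nu)<2^{-2d-1}+1/k\text{ for some }n\ge k\},\\
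\mathcal B_{d,k}&=\{\nu\mid p_{d,n}(\nu)>3^{-d-1}-1/k\text{ for some }n\ge k\}.
\end{align*}
By Lemma \ref{lem:heavy}, $\mathcal A_{d,k}$ contains every bounded even density of compact support, so it is dense.

To see that $\mathcal B_{d,k}$ is dense, fix $\nu_0\in\mathcal D$ and $0<\eps\le1$. By \eqref{eq:negbin} and dominated convergence, the sum in Lemma \ref{lem:spread} tends to $3^{-d-1}$ as $n\to\infty$. Choosing first $n$ and then $T$ large, we get $(1-\eps)\nu_0+\eps\lambda_T\in\mathcal B_{d,k}$. This density is within $2\eps$ of $\nu_0$.

By Baire's theorem, the intersection of all the sets $\mathcal A_{d,k}$ and $\mathcal B_{d,k}$ is dense in $\mathcal D$. Every $\nu$ in it satisfies both inequalities of the theorem for every $d$. Finally, $3^{-d-1}>2^{-2d-1}$ when $d\ge2$.
\end{proof}

\begin{remark}
The monotonicity argument in \cite[Section 6.2]{BCM} intersects the image of a first layer of width $n+1$ with the hyperplane on which the last coordinate vanishes. It then treats this slice as the image of a first layer of width $n$. However, the slice is the image of only the half-space $\{\ell_{n+1}\le0\}$, so it can be easier for a neuron to be negative on it. Theorem \ref{thm:wide} shows that the argument cannot be repaired for general admissible distributions. It does not decide monotonicity for the He initializations.
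\end{remark}

\end{document}
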